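\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{newrule}{Rule}
\newtheorem{computation}{Computation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Imin}{I_{\cap}^{\min}}
\newcommand{\Ipm}{I_{\cap}^{\mathrm{PM}}}
\newcommand{\Isx}{I_{\cap}^{\mathrm{sx}}}
\newcommand{\Iccs}{I_{\cap}^{\mathrm{CCS}}}
\newcommand{\Ibr}{I_{\cap}^{\mathrm{BROJA}}}
\newcommand{\Umin}{U^{\min}}
\newcommand{\Upm}{U^{\mathrm{PM}}}
\newcommand{\Usx}{U^{\mathrm{sx}}}
\newcommand{\Uccs}{U^{\mathrm{CCS}}}
\newcommand{\Ubr}{U^{\mathrm{BROJA}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cube}{\mathcal{C}}
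\DeclareMathOperator{\fr}{frac}

\begin{document}

\title{Exact Formulas and Sharp Rates for the Unique Information\\ of Continuous Network Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partial information decompositions (PIDs) of a noise-free interaction $T=g(X,Y)$.
Milzman and Lyzinski expressed the unique information of the $\Imin$ and $\Ipm$ PIDs through the ratio $r=\partial_xg/\partial_yg$, found its limits as $r\to0$, and asked how the $\Ibr$, $\Isx$ and $\Iccs$ PIDs behave.
We extend their formulas to vector predictors and to non-injective kernels, where a correction is needed, and we add formulas for $\Isx$ and $\Iccs$.
For Gaussian predictors with correlation $\rho$, we then determine how much unique information each of the five PIDs can give to $X$ when $r(x,\cdot)$ has $C^s$ norm at most $\eps$.
There is a transition at $s=1$.
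For $s<1$, the $\Ibr$ atom is unbounded, and we compute the supremum of the $\Imin$ atom exactly; it decays with exponent $1/\sqrt{1-\rho^2}$.
For $s\ge1$ and $\eps\le1/3$, the $\Imin$ atom is zero, and the supremum of the $\Ibr$ atom has exact order $\eps^{2s}$.
\end{abstract}

\maketitle

\section{Introduction}

In a densely correlated network, a variable can be informative about a response on which it has almost no effect.
Mutual information (MI) does not separate such a variable from a true driver.
The partial information decomposition (PID) of Williams and Beer \cite{WB} offers a finer account, in which the information that two predictors hold about a target is split into redundant, unique and synergistic atoms.
For network inference one wants a PID that is \emph{specific}: as the effect of a predictor disappears, its unique information should tend to zero.

Milzman and Lyzinski \cite{ML} made this an analytic question.
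For a response $T=g(X,Y)$, their main theorem writes the unique information of the $\Imin$ and $\Ipm$ PIDs as an integral involving $|\partial_xg|/|\partial_yg|$.
They deduced that, when this ratio decreases to zero, the unique information of $X$ tends to $0$ under $\Imin$ and to $-\infty$ under $\Ipm$.
Outside the linear case they gave no rates.
They also left three PIDs open.
They suspected that $\Ibr$ is specific, suggested that $\Isx$ behaves like $\Ipm$, and asked about $\Iccs$.

In this work, we strengthen their theorem, replace the limits by sharp bounds, and treat all three remaining PIDs.
The answer for $\Ibr$ depends on more than the size of the ratio.
It can assign $X$ an arbitrarily large unique information while the ratio is arbitrarily small in a H\"older norm of order $s<1$.
From order $s=1$ onward it is specific, at a rate that we determine up to constants.

\section{Previous Work}

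\subsection{Information Theory and Network Inference}

Synergy was proposed as a criterion for gene interaction by Anastassiou \cite{Anastassiou}, and PID was applied to gene network inference by Chan et al.\ \cite{Chan}.
The study \cite{ML} compared several PIDs on simulated networks of Gaussian nodes with a sigmoidal response, and introduced noise-free interactions to explain the outcome.
We keep that model, and return to the sigmoidal network in Sec.~\ref{sec:sigmoid}.
References to numbered statements of \cite{ML} are to the arXiv version of December 2021.

\subsection{Partial Information Decomposition (PID)}

The PIDs that we consider are $\Imin$ \cite{WB}, $\Ipm$ \cite{FL}, $\Ibr$ \cite{BROJA}, $\Iccs$ \cite{Ince} and $\Isx$ \cite{Makkeh}; see \cite{Liardi} for a recent survey.

Most exact results for continuous variables concern Gaussian targets.
Barrett \cite{Barrett} showed that, for a jointly Gaussian system with scalar target, both $\Imin$ and $\Ibr$ give zero unique information to the less informative predictor.
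For Gaussian vector targets, Zhao et al.\ \cite{Zhao} proved that the $\Ibr$ optimization has a Gaussian solution, and Sheelo, Golan and Pakman \cite{Sheelo} solved it in closed form; see also \cite{Kolchinsky}.
Goswami and Merkley \cite{Goswami} treated affine systems of stable and convolution-closed laws.
For nonlinear interactions, Pakman et al.\ \cite{Pakman} estimated the $\Ibr$ atoms numerically.
Following \cite{Schick}, Ehrlich et al.\ \cite{Ehrlich} gave an explicit continuous version of $\Isx$, which is the one we use.
They observed numerically that it gives negative unique information to an irrelevant source.
We know of no earlier sharp rates for any of these PIDs over a class of nonlinear kernels.

Our contribution has two parts.
Theorem~\ref{thm:formulas} extends the formulas of \cite[Theorem~1]{ML}.
Theorem~\ref{thm:rates}, the main result, gives the sharp bounds.

Several ingredients come from elsewhere.
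The correction for non-injective kernels is a pointwise form of the information loss of Geiger and Kubin \cite{GK}.
Our treatment of $\Iccs$ uses the duality argument for the uniqueness of monotone couplings \cite{Villani}.
The upper bound for $\Ibr$ is guided by the fact that, on finite alphabets, this unique information vanishes exactly when $X$ is a garbling of $Y$ \cite{BROJA,Banerjee}.
We build an approximate garbling by the Neumann series familiar from iterative deconvolution \cite{vanCittert}.
The kernels that defeat $\Ibr$ are smooth relatives of the two-bit copy \cite{Harder}.

\section{Preliminaries}

\subsection{Random Variables and Information Theory}

Logarithms are natural, $u_+=\max(u,0)$, and $\fr(u)$ is the fractional part of $u$.
The standard normal density and distribution function are $\varphi$ and $\Phi$.
We write $h$ for differential entropy and $D$ for Kullback--Leibler divergence.
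A density written without arguments is evaluated at the random point, so $p_{X,T}$ means $p_{X,T}(X,T)$.
The pointwise and specific informations of $X$ are
\[
i_X=\log\frac{p_{X,T}}{p_Xp_T},\qquad I_X(t)=D(P_{X|T=t}\,\|\,P_X).
\]
If $I(T;X)<\infty$, then $i_X$ is integrable and $I_X(T)=\E[i_X\,|\,T]$.

For $a\ge0$ and an interval $\Lambda$, let $\|f\|_{a;\Lambda}$ be the largest of the numbers $\sup_\Lambda|f^{(j)}|$, $0\le j\le\lfloor a\rfloor$, and, if $a$ is not an integer, the $(a-\lfloor a\rfloor)$-H\"older constant of $f^{(\lfloor a\rfloor)}$ on $\Lambda$.
We omit $\Lambda$ when it is $\R$.
The properties of these norms that we need are collected in Rule~\ref{rule:holder} of the Supplemental Material.

\subsection{Partial Information Decomposition}

A bivariate PID consists of atoms $R,U_X,U_Y,S$ that sum to $I(T;X,Y)$ and satisfy $I(T;X)=R+U_X$ and $I(T;Y)=R+U_Y$.
It is therefore enough to specify $R$ or $U_X$.

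\begin{defn}[$\Imin$, $\Ipm$ and $\Isx$]
Following \cite{ML} and \cite[Definition~2]{Ehrlich},
\begin{align*}
R^{\min}&=\E\min\{I_X(T),I_Y(T)\},\\
R^{\mathrm{PM}}&=\E\min\{-\log p_X,-\log p_Y\}-\E\min\{-\log p_{X|T},-\log p_{Y|T}\},\\
R^{\mathrm{sx}}&=\E\log\frac{p_{X,T}+p_{Y,T}}{p_T\,(p_X+p_Y)}.
\end{align*}
\end{defn}

\begin{defn}[$\Ibr$]
Let $P$ be the law of $(X,Y,T)$, and let $\Delta_P$ be the set of laws with the same $(X,T)$ and $(Y,T)$ marginals. Then
\[
\Ubr_X=\inf_{Q\in\Delta_P}I_Q(T;X\,|\,Y).
\]
\end{defn}

The $\Iccs$ PID involves the pointwise information of the pair $(X,Y)$, which is infinite without noise.
We therefore define it through discretization.

\begin{defn}[$\Iccs$]\label{def:ccs}
On finite alphabets, let $Q$ be the maximum entropy law with the same three pairwise marginals as $P$.
Let $i_{XY}$ be the pointwise information between $(X,Y)$ and $T$ under $Q$, and put $c=i_X+i_Y-i_{XY}$.
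Following \cite{Ince},
\[
R^{\mathrm{CCS}}=\E_Q\big[c\;\mathbf 1\{i_X,\ i_Y,\ i_{XY},\ c\text{ have the same sign}\}\big].
\]
For real variables, replace each variable by its image under finite-valued Borel maps that converge pointwise to the identity.
We define $R^{\mathrm{CCS}}$ as the limit of the discrete values, provided it exists and does not depend on the maps.
\end{defn}

The next facts are known for finite alphabets \cite{BROJA,Rauh14,Rauh19}.

\begin{lemma}\label{lem:broja}
\begin{itemize}
\item[i.] $\Ubr_X$ does not increase if $T$ is passed through a channel, or if $X$ is replaced by a function of $X$.
\item[ii.] If $V$ is a function of $T$ and $I(V;Y)<\infty$, then $\Ubr_X\ge I(V;X)-I(V;Y)$.
\item[iii.] If $I(T;X)<\infty$, then $0\le\Umin_X\le\Ubr_X\le I(T;X)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply the same operations under $Q\in\Delta_P$ and use data processing.
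For (ii),
\[
I_Q(T;X|Y)\ge I_Q(V;X|Y)=I_Q(V;X,Y)-I(V;Y)\ge I(V;X)-I(V;Y).
\]
For (iii), we have $\Umin_X=\E(I_X(T)-I_Y(T))_+$.
Data processing and the chain rule give
\[
I_X(t)\le D(Q_{X,Y|T=t}\,\|\,Q_{X,Y})=I_Y(t)+\E_Q\big[D(Q_{X|Y,T}\,\|\,Q_{X|Y})\,\big|\,T=t\big].
\]
The last term is nonnegative and has mean $I_Q(T;X|Y)$, so $\Umin_X\le\Ubr_X$.
Finally, if $Q$ makes $X$ and $Y$ independent given $T$, then $I_Q(T;X|Y)\le I_Q(T,Y;X)=I(T;X)$.
\end{proof}

\section{Unique Information of Five PIDs for Continuous Interactions}

\subsection{Noise-free Bivariate Interactions}

Let $(X,Y)$ have a density $p$ on $\R^d\times\R^d$, and let $T=g(X,Y)$ for a Borel kernel $g:\R^d\times\R^d\to\R^d$.
As in \cite{ML}, we call this a noise-free bivariate interaction (NFBI).
It is \emph{normalized Gaussian} if $d=1$ and $X,Y$ are jointly Gaussian and standard, with correlation $\rho\in(-1,1)$.
In that case we put $\sigma=\sqrt{1-\rho^2}$, so that $I(X;Y)=-\log\sigma$.

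\begin{condition}[Well-behaved NFBI]\label{cond}
\begin{itemize}
\item[i.] On an open set $\mathcal O$ of full probability, $g$ is continuously differentiable, and $J_x=|\det\partial_xg|$ and $J_y=|\det\partial_yg|$ are positive.
\item[ii.] $I(T;X)$, $I(T;Y)$, $h(X)$ and $h(Y)$ are finite.
\end{itemize}
\end{condition}

For $d=1$, part (i) is Condition~1 of \cite{ML}.
Part (ii) ensures that the atoms are defined.
The sections $g(x,\cdot)$ and $g(\cdot,y)$ need not be injective.

\begin{proposition}\label{prop:cov}
Assume Condition~\ref{cond}(i).
The conditional law of $Y$ given $(X,T)$ is discrete.
Let $\beta_Y\in(0,1]$ be the mass that it gives to the realized value of $Y$, and define $\beta_X$ symmetrically.
Then $(X,T)$ and $(Y,T)$ have densities, and almost surely
\begin{equation}\label{eq:cov}
p_{X,T}=\frac{p(X,Y)}{J_y\beta_Y},\qquad p_{Y,T}=\frac{p(X,Y)}{J_x\beta_X}.
\end{equation}
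\end{proposition}

\begin{proof}
The map $(x,y)\mapsto(x,g(x,y))$ is a local diffeomorphism on $\mathcal O$ with Jacobian $J_y$.
Partition $\mathcal O$ into countably many Borel sets, each inside an open set on which this map is a diffeomorphism.
Changing variables on each set and summing, we find for Borel $f\ge0$ that
\[
\E f(X,Y,T)=\iint\sum_{y:\,(x,y)\in\mathcal O,\ g(x,y)=t}f(x,y,t)\,\frac{p(x,y)}{J_y(x,y)}\,dx\,dt .
\]
Hence $p_{X,T}(x,t)$ is the sum of the weights $p/J_y$, and the conditional law of $Y$ is given by the normalized weights.
This is the first identity. The second is symmetric.
\end{proof}

\subsection{Continuous PIDs of a Well-behaved Interaction}

Four of the five PIDs can be computed exactly.
Throughout, $Z$ denotes a product of two independent standard normal variables.

\begin{theorem}[Unique Information for Continuous PIDs]\label{thm:formulas}
For a well-behaved NFBI, put
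\[
\lambda=\frac{p_Y(Y)}{p_X(X)},\qquad \kappa=\frac{J_x\,\beta_X}{J_y\,\beta_Y}.
\]
Then
\begin{align}
\Umin_X&=\E\big(\E[\log(\lambda\kappa)\,|\,T]\big)_+\ \le\ \E\big(\log(\lambda\kappa)\big)_+,\label{eq:umin}\\
\Upm_X&=\E(\log\lambda)_+-\E\big(\log\kappa^{-1}\big)_+,\label{eq:upm}\\
\Usx_X&=\E\log(1+\lambda)-\E\log\big(1+\kappa^{-1}\big).\label{eq:usx}
\end{align}
In particular, $|\Usx_X-\Upm_X|\le\log2$.
If $d=1$ and every $g(x,\cdot)$ is nondecreasing, then
\begin{equation}\label{eq:uccs}
R^{\mathrm{CCS}}=0,\qquad\Uccs_X=I(T;X).
\end{equation}
For a normalized Gaussian NFBI, $\log\lambda=(X^2-Y^2)/2$ has the law of $\sigma Z$, and $\E(\log\lambda)_+=\sigma/\pi$.
\end{theorem}

If $d=1$ and the sections are injective, then $\kappa=|\partial_xg|/|\partial_yg|$, and Eqs.~(\ref{eq:umin}) and (\ref{eq:upm}) reduce to the formulas of \cite[Theorem~1]{ML}.\footnote{The Gaussian constant is printed as $\sigma/2$ in that theorem. The value $\sigma/\pi$ agrees with Lemma~2 and Theorem~2 of \cite{ML}.}
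Injectivity is not assumed there, but it is used in the change of variables, and the factor $\beta_X/\beta_Y$ cannot be dropped.
For example, take $g=|x|+y$ with independent standard normal predictors.
Then $J_x=J_y=\beta_Y=1$ and $\beta_X=1/2$.
Thus $\Upm_X=1/\pi-\log2$ is negative, while the uncorrected formula gives $1/\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:formulas}]
By Proposition~\ref{prop:cov}, $\kappa=p_{X,T}/p_{Y,T}=p_{X|T}/p_{Y|T}$.
Hence $i_X-i_Y=\log(\lambda\kappa)$.
By Condition~\ref{cond}(ii), both $\log\lambda$ and $\log\kappa$ are integrable.

Since $I_X(T)-I_Y(T)=\E[i_X-i_Y\,|\,T]$, we obtain the equality in (\ref{eq:umin}). The inequality is Jensen's.
For (\ref{eq:upm}), write $I(T;X)=\E(-\log p_X)-\E(-\log p_{X|T})$, subtract $R^{\mathrm{PM}}$, and apply $u-\min(u,v)=(u-v)_+$ to each part.
For (\ref{eq:usx}), take expectations in
\[
i_X-\log\frac{p_{X,T}+p_{Y,T}}{p_T(p_X+p_Y)}=\log(1+\lambda)-\log(1+\kappa^{-1}).
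\]
The comparison with $\Upm_X$ follows from $0\le\log(1+u)-(\log u)_+\le\log2$.
Eq.~(\ref{eq:uccs}) is proved in Supp.~\ref{supp:ccs}.

In the Gaussian case, $Z_1=(X-Y)/\sqrt{2-2\rho}$ and $Z_2=(X+Y)/\sqrt{2+2\rho}$ are independent and standard normal.
We have $(X^2-Y^2)/2=\sigma Z_1Z_2$ and $\E(Z_1Z_2)_+=\frac12(\E|Z_1|)^2=1/\pi$.
\end{proof}

\subsection{Sharp Rates for Asymptotic Conditional Independence}

We now ask how much unique information a weak predictor can receive.
We measure weakness by the ratio of partial derivatives, which is unchanged by a smooth increasing transformation of the response.

\begin{defn}[Weak Interactions]
Fix normalized Gaussian predictors.
For $s\ge0$ and $\eps>0$, let $\G_s(\eps)$ be the set of well-behaved $C^\infty$ kernels with $\partial_yg>0$ everywhere whose ratio $r=\partial_xg/\partial_yg$ satisfies
\[
\|r(x,\cdot)\|_s\le\eps\quad\text{for all }x\in\R.
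\]
\end{defn}

For $s=0$ the constraint is just $|\partial_xg|\le\eps\,\partial_yg$.
No monotonicity in $x$ is required, and no bound is placed on the $x$-derivatives of $r$.

\begin{theorem}[Largest Unique Information of a Weak Predictor]\label{thm:rates}
Fix $\rho\in(-1,1)$. All suprema are over $g\in\G_s(\eps)$.
\begin{itemize}
\item[a.] If $0\le s<1$, then for every $\eps>0$,
\begin{equation}\label{eq:rough}
\sup\Umin_X=\E(\sigma Z+\log\eps)_+,\qquad\sup\Ubr_X=\sup\Uccs_X=\infty.
\end{equation}
As $\eps\to0$, the first quantity is asymptotic to $\sigma^{3/2}\eps^{1/\sigma}/\sqrt{2\pi\log(1/\eps)}$.
\item[b.] If $s\ge1$, there are $c,C>0$, depending only on $s$ and $\rho$, such that for every $\eps\le1/3$,
\begin{equation}\label{eq:smooth}
\sup\Umin_X=0,\qquad c\,\eps^{2s}\le\sup\Ubr_X\le C\eps^{2s},\qquad\sup\big|\Uccs_X-I(X;Y)\big|\le C\eps.
\end{equation}
\item[c.] For every $s\ge0$ and $\eps\le1$,
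\[
\sup\Upm_X=\frac{\sigma}{\pi}+\log\eps,\qquad\sup\Usx_X=\E\log(1+e^{\sigma Z})-\log(1+\eps^{-1}).
\]
\end{itemize}
\end{theorem}

Thus $\Imin$ is the only one of the five that is specific under a bound on $|r|$ alone.
Part (b) extends the identity $\Umin_X=0$ from linear kernels \cite{Barrett,ML} to all of $\G_1(1/3)$.
It also shows that Barrett's coincidence of $\Imin$ and $\Ibr$ fails in every $\G_s(\eps)$, although the gap is at most of order $\eps^{2s}$ when $s\ge1$.
The $\Iccs$ PID avoids the negative divergence of $\Ipm$ and $\Isx$, but in the limit it counts all of $I(X;Y)$ as unique to the irrelevant predictor.

The upper bound for $\Ibr$ comes from the following estimate, proved in Supp.~\ref{supp:coupling}.
It allows several weak predictors and unbounded perturbations.

\begin{theorem}[Upper Bound for $\Ibr$]\label{thm:upper}
Let $(X,Y)\in\R^m\times\R$ be a centered nondegenerate Gaussian vector whose coordinates have unit variance.
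Let $s\ge1$, $K\ge1$ and $0<\eps\le1$.
Let $T=g(X,Y)$, where $g$ is smooth, $\partial_yg>0$, and each $g(x,\cdot)$ maps $\R$ onto $\R$, with inverse $t\mapsto t+\zeta(x,t)$.
Suppose that, for all $x,y,t$,
\begin{align}
\|\zeta(x,\cdot)\|_{s;[t-1,t+1]}&\le\eps Ke^{K(|x|+|t|)},\tag{H1}\label{H1}\\
|g(x,y)|+|\log\partial_yg(x,y)|&\le K(1+|x|+|y|).\tag{H2}\label{H2}
\end{align}
Then $I(T;X)\le C$ and $\Ubr_X\le C\eps^{2s}$, where $C$ depends only on $s$, $K$ and the law of $(X,Y)$.
\end{theorem}

The lower bounds come from two families of kernels, constructed in Propositions~\ref{prop:stair} and \ref{prop:osc} below.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For $g\in\G_s(\eps)$ we have $\beta_Y=1$ and $\beta_X\le1$, so $\kappa\le|r|\le\eps$.
Eqs.~(\ref{eq:upm}) and (\ref{eq:usx}) then give the upper bounds in (c).
They are attained by $g=y+\eps x$.

We turn to (a).
Eq.~(\ref{eq:umin}) gives $\Umin_X\le\E(\sigma Z+\log\eps)_+$.
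For $0<b<\eps$, the kernels of Proposition~\ref{prop:stair} eventually lie in $\G_s(\eps)$.
Along them, $\Umin_X\to\E(\sigma Z+\log b)_+$ and $\Uccs_X=I(T;X)\ge\Ubr_X\to\infty$.
Letting $b\uparrow\eps$ proves (\ref{eq:rough}).
The density of $Z$ is $K_0(|z|)/\pi$, with $K_0$ the modified Bessel function, and is asymptotic to $e^{-z}/\sqrt{2\pi z}$ as $z\to\infty$.
Hence $\E(Z-a)_+\sim e^{-a}/\sqrt{2\pi a}$.
Taking $a=\sigma^{-1}\log(1/\eps)$ and multiplying by $\sigma$ completes (a).

For (b), we parametrize the level curves of $g$.
Let $F$ solve
\[
\partial_xF(x,t)=-r(x,F(x,t)),\qquad F(0,t)=t.
\]
Since $r$ is smooth and bounded, $F$ is defined on $\R^2$ and each $F(x,\cdot)$ is an increasing diffeomorphism of $\R$.
Also $g(x,F(x,t))=g(0,t)$.
Composing $g$ with the inverse of $g(0,\cdot)$ changes none of $r$, $\Umin_X$, $\Ubr_X$ and $\Uccs_X=I(T;X)$.
We may therefore assume that $g(x,\cdot)$ is the inverse of $F(x,\cdot)$, so that $Y=F(X,T)$.
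Differentiating the equation in $t$ gives $\partial_x\log\partial_tF=-\partial_yr(x,F)$.
As $|r|,|\partial_yr|\le\eps$,
\begin{equation}\label{eq:flow}
|F(x,t)-t|\le\eps|x|,\qquad|\log\partial_tF(x,t)|\le\eps|x|.
\end{equation}

\emph{The $\Ibr$ atom.}
Eq.~(\ref{eq:flow}) implies (\ref{H2}), and Computation~\ref{comp:flow} gives (\ref{H1}), with $K$ depending only on $s$.
Theorem~\ref{thm:upper} yields the upper bound.
Proposition~\ref{prop:osc} yields the lower bound for small $\eps$.
Since $\G_s(\eps)$ grows with $\eps$, it extends to all $\eps\le1/3$ after decreasing $c$.

\emph{The $\Imin$ atom.}
We integrate by parts along a level curve, as in Stein's identity.
Given $T=t$, the density $f_t$ of $X$ is proportional to $p(x,F(x,t))\,\partial_tF(x,t)$.
With $y=F(x,t)$, put
\[
w=\frac{x-\rho y}{\sigma},\qquad v=\frac{y-\rho x}{\sigma},\qquad\text{so that}\quad w^2-v^2=x^2-y^2.
\]
Differentiating in $x$ along the curve,
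\[
(\log f_t)'=-\frac{w-rv}{\sigma}-\partial_yr,\qquad(\sigma w)'=1+\rho r.
\]
By (\ref{eq:flow}), $f_t(x)=O(\varphi(x)e^{|x|})$, while $w$ and $v$ grow at most linearly.
Hence $\int(\sigma wf_t)'\,dx=0$, that is,
\[
\E\big[w^2-rwv+\sigma w\,\partial_yr\,\big|\,T=t\big]=\E[1+\rho r\,|\,T=t]\le\tfrac43 .
\]
We have $\frac13|wv|\le\frac1{27}w^2+\frac34v^2$ and $\frac13|w|\le\frac16w^2+\frac16$.
Since $1-\frac1{27}-\frac16>\frac34$, the integrand on the left is at least $\frac34(w^2-v^2)-\frac16$.
It follows that $\E[X^2-Y^2\,|\,T]\le2$.
Thus $\E[\log(\lambda\kappa)\,|\,T]\le1-\log3<0$, and $\Umin_X=0$ by (\ref{eq:umin}).

\emph{The $\Iccs$ atom.}
By (\ref{eq:flow}), $\E(T-Y)^2\le\eps^2$.
The Gaussian maximum entropy bound gives $h(T)\le h(Y)+\log(1+\eps)$.
Eqs.~(\ref{eq:cov}) and (\ref{eq:flow}) give $h(X,T)\ge h(X,Y)-\eps$.
Hence $I(T;X)\le I(X;Y)+2\eps$.
In the other direction,
\[
I(T;X)\ge h(X)-h(X-\rho T)\ge-\log(\sigma+\eps)\ge I(X;Y)-\eps/\sigma.
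\]
Eq.~(\ref{eq:uccs}) finishes the proof.
\end{proof}

\subsection{Examples: Staircase and Oscillating Interactions}

Our first kernels store $X$ in the fractional part of the response, and $Y+bX$ in its integer part.

\begin{proposition}[Staircase Kernels]\label{prop:stair}
Fix normalized Gaussian predictors, $b\ge0$ and $0\le s<1$.
There are well-behaved smooth kernels $g_n$, with both partial derivatives positive, whose ratios satisfy $\sup_x\|r_n(x,\cdot)-b\|_s\to0$, and for which $\Ubr_X\to\infty$. Moreover:
\begin{itemize}
\item[i.] if $b>0$, then $\Umin_X\to\E(\sigma Z+\log b)_+$;
\item[ii.] if $b=0$, then the kernels are additive, $r_n\downarrow0$, and $\Umin_X=0$ for all $n$.
\end{itemize}
\end{proposition}

The kernels in (ii) satisfy the hypotheses of \cite[Corollary~2]{ML}.
The analogue of that corollary for $\Ibr$ is therefore false.

\begin{proof}
For $n\ge2$, choose a smooth $G_n:\R\to\R$ with
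\[
G_n'>0,\qquad G_n(u+1)=G_n(u)+1,\qquad G_n(0)=0,\qquad G_n(1-1/n)\le1/n .
\]
For $\eta_n>0$, set
\[
g_n(x,y)=G_n\Big(\frac{y+bx}{\eta_n}\Big)+\Phi(x),\qquad\text{so that}\quad r_n=b+\frac{\eta_n\varphi(x)}{G_n'((y+bx)/\eta_n)}.
\]
These kernels are well-behaved by Rule~\ref{rule:finite}, and $\kappa=r_n$ because the sections are injective.

With $G_n$ fixed and $\eta_n\to0$, the function $r_n-b$ is uniformly $O(\eta_n)$, and its $y$-derivative is uniformly $O(1)$.
Hence $\sup_x\|r_n(x,\cdot)-b\|_s=O(\eta_n^{1-s})$.
In the same limit, $\fr((Y+bX)/\eta_n)$ tends in law to a uniform variable, since $Y+bX$ has a density.
We may thus choose $\eta_n\le1/n$ successively so that:
\begin{itemize}
\item $\sup_x\|r_n(x,\cdot)-b\|_s\le1/n$;
\item $\fr((Y+bX)/\eta_n)>1-1/n$ with probability at most $2/n$;
\item $\sup(\eta_n/G_n')\le1$ and, for $n\ge3$, $\sup(\eta_n/G_n')\le\inf(\eta_{n-1}/G_{n-1}')$.
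\end{itemize}
Let $T_n=g_n(X,Y)$.
Outside an event of probability at most $3/n$, we have both $\fr((Y+bX)/\eta_n)\le1-1/n$ and $\Phi(X)<1-1/n$.
In that case $0\le\fr(T_n)-\Phi(X)\le1/n$.
Also $|\eta_nT_n-(Y+bX)|\le2\eta_n$ always.
Therefore
\begin{equation}\label{eq:decode}
\fr(T_n)\to\Phi(X),\qquad\eta_nT_n\to Y+bX\qquad\text{in probability}.
\end{equation}

Fix an integer $N\ge2$, and let $V_n=\lfloor N\fr(T_n)\rfloor$ and $V=\lfloor N\Phi(X)\rfloor$.
By (\ref{eq:decode}), $V_n=V$ with probability tending to one.
Fano's inequality gives $H(V|V_n)+H(V_n|V)\to0$.
By Lemma~\ref{lem:broja}(ii),
\[
\liminf_n\Ubr_X\ge I(V;X)-I(V;Y)\ge\log N-I(X;Y).
\]
Since $N$ is arbitrary, $\Ubr_X\to\infty$.

By (\ref{eq:decode}), there are functions $(\hat X_n,\hat Y_n)$ of $T_n$ that converge to $(X,Y)$ in probability.
For bounded continuous $f$,
\[
\E\big|\E[f(X,Y)\,|\,T_n]-f(X,Y)\big|\le2\,\E\big|f(\hat X_n,\hat Y_n)-f(X,Y)\big|\to0 .
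\]
Such functions are dense in $L^1$ and conditional expectation is a contraction, so $\E[\log\lambda\,|\,T_n]\to\log\lambda$ in $L^1$.
If $b>0$, then $\log r_n\to\log b$ uniformly, and (i) follows from (\ref{eq:umin}).
If $b=0$, our choices give $r_n\downarrow0$ and $\lambda\kappa=\varphi(Y)\eta_n/G_n'\le1$.
Eq.~(\ref{eq:umin}) then gives (ii).
\end{proof}

For $s\ge1$ the staircase is ruled out.
A small oscillation at the scale of the effect of $X$ can still carry information that $Y$ does not see.

\begin{proposition}[Oscillating Kernels]\label{prop:osc}
Let $s\ge1$. There is $c=c(s,\rho)>0$ such that, for all small $\eps$, some $g\in\G_s(\eps)$ has $\Ubr_X\ge c\,\eps^{2s}$.
\end{proposition}

\begin{proof}
Let $w=(x-\rho y)/\sigma$. For small $\eta>0$, take
\[
g(x,y)=G(y/\eta)+\Phi(w),\qquad G(u)=u+\frac{\eta^s}{2\pi}\sin2\pi u .
\]
With $\psi=\varphi(w)/\sigma$, the ratio is
\[
r=\frac{\eta\psi}{1+\eta^s\cos(2\pi y/\eta)-\eta\rho\psi}.
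\]
The denominator is at least $1/2$.
As functions of $y$, both the denominator and $\psi$ have $\|\cdot\|_s$ bounded uniformly in $x$ and $\eta$.
By Rule~\ref{rule:holder}, $\|r(x,\cdot)\|_s\le C_1\eta$.
Together with Rule~\ref{rule:finite}, this shows that $g\in\G_s(\eps)$ for $\eta=\eps/C_1$.

The variable $W=(X-\rho Y)/\sigma$ is standard normal and independent of $Y$.
So $\Phi(W)$ is uniform given $Y$, and $V=\fr(T)$ is uniform and independent of $Y$.
By Lemma~\ref{lem:broja}(ii) and Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\Ubr_X\ge I(V;X)\ge\tfrac12\,\E\big|\E[e^{2\pi iT}\,|\,X]\big|^2 .
\end{equation}
Expand $e^{2\pi iG(u)}=e^{2\pi iu}e^{i\eta^s\sin2\pi u}$ in an absolutely convergent Fourier series $\sum_jc_je^{2\pi iju}$.
Then $|c_j|\le1$ and $c_0=-\eta^s/2+O(\eta^{2s})$.
We obtain
\[
\E[e^{2\pi iT}\,|\,X=x]=\sum_jc_j\int e^{2\pi ijy/\eta}\,e^{2\pi i\Phi(w)}p_{Y|X}(y|x)\,dy .
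\]
Each $y$-derivative of $e^{2\pi i\Phi(w)}p_{Y|X}(y|x)$ has $L^1(dy)$ norm bounded uniformly in $x$.
Fix an integer $N>s$.
Integrating by parts $N$ times bounds the term with $j\ne0$ by $C(\eta/|j|)^N$.
Since $N\ge2$, uniformly in $x$,
\[
\E[e^{2\pi iT}\,|\,X=x]=-\tfrac12\eta^s\mu(x)+o(\eta^s),\qquad\mu(x)=\E[e^{2\pi i\Phi(W)}\,|\,X=x].
\]
The function $\mu$ does not depend on $\eta$.
Given $X=x$, we have $W\sim N(\sigma x,\rho^2)$, so $\mu(x)\to1$ as $x\to\infty$.
Thus $\E|\mu(X)|^2>0$, and (\ref{eq:pinsker}) proves the claim.
\end{proof}

\subsection{Asymptotic Conditional Independence for Sigmoidal Networks}\label{sec:sigmoid}

Network A of \cite{ML} has a hub $Y$, switch nodes $X_1,\dots,X_m$ with $m=4$, and response
\begin{equation}\label{eq:network}
T=\sum_{i=1}^m\frac{Y}{1+e^{\alpha-X_i}}.
\end{equation}
For $m=1$, \cite[Proposition~7]{ML} states that $\Umin_X\to0$ as $\alpha\to-\infty$.
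Theorem~\ref{thm:upper} gives a rate, and it covers $\Ibr$, any number of switches, and noisy measurements of the response.

\begin{corollary}
Let $(X_1,\dots,X_m,Y)$ be centered nondegenerate Gaussian with unit variances, and let $T$ be as in (\ref{eq:network}).
For every $N$ there is a constant $C_N$ such that, in the PID of $I(T;X_i,Y)$,
\[
0\le\Umin_{X_i}\le\Ubr_{X_i}\le C_Ne^{N\alpha}\qquad\text{for all }\alpha\le0\text{ and all }i.
\]
The same bounds hold if $T$ is replaced by the output of any channel applied to $T$.
\end{corollary}

\begin{proof}
Put $\eps=e^\alpha$ and $X=(X_1,\dots,X_m)$.
Then $T/m=Y\theta(X)$, where $\theta$ is smooth and $1\le1/\theta(x)\le1+\eps e^{|x|}$.
For this kernel $\zeta(x,t)=t\,(1/\theta(x)-1)$.
So (\ref{H1}) and (\ref{H2}) hold with $K=1$ for every $s\ge1$.
Apply Theorem~\ref{thm:upper} with $2s\ge N$, and then Lemma~\ref{lem:broja}(i) and (iii).
\end{proof}

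\section{Concluding Thoughts}

A small ratio of partial derivatives forces the $\Imin$ unique information toward zero, and the $\Ipm$ and $\Isx$ unique informations toward $-\infty$.
By itself it does not bound the $\Ibr$ unique information, because a response that moves very little with $X$ can still record $X$ at a fine scale.
A small Lipschitz norm for the ratio prevents this, and each further derivative gains a factor $\eps^2$.
So the specificity of $\Ibr$ that was suspected in \cite{ML} holds uniformly on $\G_s(\eps)$ exactly when $s\ge1$.

Some questions remain.
We have found the order of the largest $\Ibr$ atom, but not its leading constant, nor its value for a given nonlinear kernel.
The rates are proved for Gaussian predictors, and the formula for $\Iccs$ requires a monotone kernel.
We have not studied sensitivity to true interactions.

\section{Supplemental Material}

\subsection{Construction of the Coupling for the $\Ibr$ PID}\label{supp:coupling}

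In this section, we prove Theorem~\ref{thm:upper}.
We first remove the Gaussian tails.
We then construct a channel from $Y$ to $X$ that reproduces the conditional law of $X$ given $T$ up to an error of order $\eps^s$.
Adding this error back gives an exact coupling, whose cost is quadratic in the error.
Constants depend only on $s$, $K$ and the law of $(X,Y)$, and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A change of variables gives $p_{X,T}=p(X,Y)/\partial_yg(X,Y)$.
Let $\varphi_{m+1}$ be the standard normal density on $\R^{m+1}$.
By (\ref{H2}),
\begin{equation}\label{eq:tail}
\log\frac{p_{X,T}(X,T)}{\varphi_{m+1}(X,T)}\le C(1+|X|^2+Y^2).
\end{equation}
MI is at most the divergence of the joint law from any product law.
Hence $\Ubr_X\le I(T;X)\le C$, and we may assume from now on that $\eps$ is small.

\emph{Step 1: truncation.}
Let $L=A\sqrt{\log(1/\eps)}$ and $\Cube=[-L,L]^m$.
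Let $B$ be the indicator of $\{X\in\Cube,\ |T|\le L\}$, and let $\delta>0$ be the probability that $B=0$.
By (\ref{H2}), $T$ has sub-Gaussian tails, so we can fix $A$ such that $\delta\le\eps^{4s}$ for small $\eps$.

Let $P_0$ and $P_1$ be the laws of $(X,Y,T)$ given $B=0$ and $B=1$.
Let $Q_0\in\Delta_{P_0}$ make $X$ and $Y$ independent given $T$.
For any $Q_1\in\Delta_{P_1}$, the mixture $Q=\delta Q_0+(1-\delta)Q_1$ lies in $\Delta_P$.
Regarding $B$ as the label of the mixture,
\[
I_Q(T;X|Y)\le H(B)+I_Q(T;X|Y,B)\le H(B)+\delta I_{P_0}(T;X)+I_{Q_1}(T;X|Y).
\]
Under $P_0$, the density of $(X,T)$ is $p_{X,T}/\delta$ on $\{B=0\}$.
So (\ref{eq:tail}) and the Cauchy--Schwarz inequality give $\delta I_{P_0}(T;X)\le\delta\log(1/\delta)+C\sqrt\delta$.
Also $H(B)\le C\sqrt\delta$.
Therefore
\begin{equation}\label{eq:reduce}
\Ubr_X\le C\eps^{2s}+I_{Q_1}(T;X|Y)\qquad\text{for every }Q_1\in\Delta_{P_1}.
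\end{equation}

\emph{Step 2: the conditional density.}
Let $\gamma(x|t)$ be the Gaussian density of $X$ given $Y=t$.
For $x\in\Cube$ and all $t\in\R$, define the smooth functions
\[
q(x,t)=\frac{p_{X,T}(x,t)}{\int_{\Cube}p_{X,T}(z,t)\,dz},\qquad q_0(x,t)=\frac{\gamma(x|t)}{N_0(t)},\qquad N_0(t)=\int_{\Cube}\gamma(z|t)\,dz .
\]
For $|t|\le L$, $q(\cdot,t)$ is the density of $X$ given $T=t$ under $P_1$.

Let $n=\lceil s\rceil$.
Fix $t_0\in[-L,L]$, and put $\Lambda_j=[t_0-j,t_0+j]$ and $\Lambda=\Lambda_{n+1}$.
We write $M_x$ for any factor of the form $Ce^{C(|x|+|t_0|)}$, with $C$ independent of $x$, $t_0$ and $\eps$.
We write $M_0$ for such a factor with $x=0$.
Two facts will be used repeatedly:
\begin{equation}\label{eq:M}
\int M_z\,\gamma(z|t_0)\,dz\le M_0,\qquad\sup_{x\in\Cube,\,|t_0|\le L}\eps M_x\to0\quad\text{as }\eps\to0 .
\end{equation}
The first is a Gaussian moment bound. The second holds because $L=o(\log(1/\eps))$.

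The function $\log\gamma(x|t)-\log\gamma(x|t_0)$ is $(t-t_0)$ times a linear form in $(x,t,t_0)$.
Hence
\begin{equation}\label{eq:gamma}
\|\gamma(x|\cdot)\|_{s;\Lambda}\le M_x\gamma(x|t_0),\qquad\inf_{t\in\Lambda}\gamma(x|t)\ge\gamma(x|t_0)/M_x ,
\end{equation}
and so $\|N_0\|_{s;\Lambda}\le M_0$.
Given $Y=t$, the coordinate $X_i$ has variance at most one and mean $\rho_it$, where $|\rho_i|<1$.
Thus $1/2\le N_0\le1$ on $\Lambda$ once $L$ is large.

Now write
\[
p_{X,T}(x,t)=p(x,t+\zeta)(1+\partial_t\zeta)=\varphi(t)\gamma(x|t)\,(1+u(x,t)).
\]
For $x\in\Cube$, (\ref{H1}) and (\ref{eq:M}) give $\|\zeta(x,\cdot)\|_{s;\Lambda}\le\eps M_x\le1$.
The function $\log p(x,t+\zeta)-\log p(x,t)$ is $\zeta$ times a linear form in $(x,t,\zeta)$, so it obeys a bound of the same kind.
Rule~\ref{rule:holder} then gives $\|u(x,\cdot)\|_{s-1;\Lambda}\le\eps M_x$.
Consequently $N_1(t)=\int_{\Cube}\gamma(z|t)u(z,t)\,dz$ satisfies $\|N_1\|_{s-1;\Lambda}\le\eps M_0\le1/4$.
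Since
\[
q-q_0=\gamma\,\frac{uN_0-N_1}{N_0(N_0+N_1)},
\]
we conclude that
\begin{equation}\label{eq:q}
\|q_0(x,\cdot)\|_{s;\Lambda}\le M_x\gamma(x|t_0),\qquad\|(q-q_0)(x,\cdot)\|_{s-1;\Lambda}\le\eps M_x\gamma(x|t_0).
\end{equation}

\emph{Step 3: approximate deconvolution.}
For smooth $f:\R\to\R$, define
\[
(\D f)(t)=\int_{\Cube}\big[f(t)-f(t+\zeta(z,t))\big]\,q(z,t)\,dz,\qquad t\in\R.
\]
This operator does not depend on $t_0$. It annihilates constants, and
\begin{equation}\label{eq:condexp}
\E_{P_1}[f(Y)\,|\,T=t]=f(t)-(\D f)(t)\qquad\text{for }|t|\le L.
\end{equation}
For $1\le j\le n$, we claim that
\begin{align}
\|\D f\|_{s-1;\Lambda_j}&\le M_0\,\|f\|_{s-1;\Lambda_{j+1}},\label{eq:D1}\\
\|\D f\|_{(a-1)_+;\Lambda_j}&\le\eps^{\min(a,1)}M_0\,\|f\|_{a;\Lambda_{j+1}}\qquad(0<a\le s).\label{eq:D2}
\end{align}
To see this, we estimate the bracket in the definition of $\D$ for fixed $z\in\Cube$.
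Recall that $\|\zeta(z,\cdot)\|_{s;\Lambda}\le\eps M_z\le1$.
\begin{itemize}
\item For (\ref{eq:D1}), Rule~\ref{rule:holder}(ii) bounds the bracket in $\|\cdot\|_{s-1;\Lambda_j}$ by $C\|f\|_{s-1;\Lambda_{j+1}}$.
\item If $1\le a\le s$, the bracket equals $-\zeta\int_0^1f'(t+v\zeta)\,dv$. By Rule~\ref{rule:holder}(i) and (ii), its norm $\|\cdot\|_{a-1;\Lambda_j}$ is at most $\eps M_z\|f\|_{a;\Lambda_{j+1}}$.
\item If $0<a<1$, its absolute value on $\Lambda_j$ is at most $(\eps M_z)^a\|f\|_{a;\Lambda_{j+1}}$.
\end{itemize}
By (\ref{eq:q}), $\|q(z,\cdot)\|_{s-1;\Lambda}\le M_z\gamma(z|t_0)$.
Multiplying and integrating in $z$ with (\ref{eq:M}) proves the claim.

Let $\D$ act on the second argument of $q$.
Apply (\ref{eq:D2}) with $a=s$ to $q_0$, and (\ref{eq:D1}) to $q-q_0$.
By (\ref{eq:q}), this gives the case $j=1$ of
\begin{equation}\label{eq:iterate}
\|\D^jq(x,\cdot)\|_{(s-j)_+;\Lambda_{n+1-j}}\le\eps^{\min(j,s)}M_x\gamma(x|t_0),\qquad1\le j\le n.
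\end{equation}
The step from $j$ to $j+1$ is (\ref{eq:D2}) with $a=s-j>0$.
Define
\[
k=\sum_{j=0}^{n-1}\D^jq,\qquad\omega=\D^nq,\qquad\text{so that}\quad k-\D k+\omega=q .
\]
Integration in $x$ commutes with $\D$, and $\int_{\Cube}q(x,t)\,dx=1$ for all $t$.
Hence $\int_{\Cube}k(x,y)\,dx=1$ and $\int_{\Cube}\omega(x,t)\,dx=0$ for all $y$ and $t$.

\emph{Step 4: the coupling.}
Let $x\in\Cube$ and $|y-t_0|\le1$.
By (\ref{eq:gamma}), $q_0(x,y)\ge\gamma(x|t_0)/M_x$.
By (\ref{eq:q}) and (\ref{eq:iterate}), $|k(x,y)-q_0(x,y)|\le\eps M_x\gamma(x|t_0)$.
Using (\ref{eq:M}), and (\ref{eq:iterate}) with $j=n$, we find for small $\eps$ that
\begin{equation}\label{eq:positive}
k(x,y)\ge\gamma(x|t_0)/M_x,\qquad|\omega(x,t_0)|\le\eps^sM_x\gamma(x|t_0)\le k(x,y).
\end{equation}
These bounds hold for every $t_0\in[-L,L]$.

Under $P_1$ we have $|T|\le L$ and $|Y-T|\le1$.
So both $k(\cdot,Y)$ and $k(\cdot,Y)+\omega(\cdot,T)$ are probability densities on $\Cube$.
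Define $Q_1$ by drawing $(Y,T)$ as under $P_1$, and then drawing $X$ from $k(\cdot,Y)+\omega(\cdot,T)$.
By (\ref{eq:condexp}), the density of $X$ given $T$ under $Q_1$ is $k-\D k+\omega=q$.
Hence $Q_1\in\Delta_{P_1}$.

The quantity $I_{Q_1}(T;X|Y)$ is at most the expected divergence of the law of $X$ given $(Y,T)$ from any density that depends only on $Y$.
We choose $k(\cdot,Y)$, and bound the divergence by the $\chi^2$ divergence.
By (\ref{eq:positive}), (\ref{eq:M}) and (\ref{H2}),
\[
I_{Q_1}(T;X|Y)\le\E_{P_1}\int_{\Cube}\frac{\omega(x,T)^2}{k(x,Y)}\,dx\le C\eps^{2s}\,\E_{P_1}e^{C|T|}\le C\eps^{2s}.
\]
Together with (\ref{eq:reduce}), this proves the theorem.
\end{proof}

\subsection{Computation of the Continuous $\Iccs$ PID}\label{supp:ccs}

Here we prove Eq.~(\ref{eq:uccs}).
Throughout, the NFBI is well-behaved, $d=1$, and every $g(x,\cdot)$ is nondecreasing.

\begin{lemma}\label{lem:rigid}
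If a law $Q$ on $\R^3$ has the same three pairwise marginals as $P$, then $Q=P$.
\end{lemma}

\begin{proof}
Use the bounded coordinates $u=\arctan y$ and $v=\arctan t$.
Put
\[
\Gamma_x(u)=\int_0^u\arctan g(x,\tan u')\,du',\qquad\Gamma_x^*(v)=\sup_{|u|<\pi/2}\big(uv-\Gamma_x(u)\big).
\]
The function $\Theta=\Gamma_x(u)+\Gamma_x^*(v)-uv$ is nonnegative.
Each of its terms is a bounded Borel function of two of the three variables, so $\E_Q\Theta=\E_P\Theta$.
For $(x,y)\in\mathcal O$, the convex function $\Gamma_x$ is differentiable at $u$.
At such points, $\Theta=0$ if and only if $v=\Gamma_x'(u)$, that is, $t=g(x,y)$.
Hence $\E_P\Theta=0$, and $T=g(X,Y)$ almost surely under $Q$.
As $(X,Y)$ has the same law under both, $Q=P$.
\end{proof}

\begin{proof}[Proof of Eq.~(\ref{eq:uccs})]
Take a sequence of discretizations as in Def.~\ref{def:ccs}, with maximum entropy laws $Q_n$.
Write $i_X^n,i_Y^n,i_{XY}^n,c^n$ for the corresponding pointwise quantities.
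The pairwise marginals of $Q_n$ converge weakly to those of $P$.
So $(Q_n)$ is tight, and Lemma~\ref{lem:rigid} shows that $Q_n\to P$ weakly.

We first show that $i_{XY}^n\to\infty$ in probability.
Let $\Pi_n$ be the product of the $(X,Y)$ and $T$ marginals of $Q_n$, so that $i_{XY}^n=\log(Q_n/\Pi_n)$.
Then $\Pi_n\to\Pi=P_{X,Y}\otimes P_T$ weakly.
Since $T$ has no atoms, the graph of $g$ is $\Pi$-null, while it carries $P$.
Given $\delta>0$, there is therefore a continuous $\chi:\R^3\to[0,1]$ with $\E_P\chi>1-\delta$ and $\E_\Pi\chi<\delta$.
For fixed $M$,
\[
Q_n(i_{XY}^n\le M)\le\E_{Q_n}(1-\chi)+e^M\,\E_{\Pi_n}\chi .
\]
The upper limit of the right side is at most $(1+e^M)\delta$, and $\delta$ is arbitrary.

Next, the variables $i_X^n$ are uniformly integrable under $Q_n$.
For the lower tail, $Q_n(i_X^n\le-M)\le e^{-M}$.
For the upper tail, $e^{i_X^n}$ is a conditional expectation of $e^{i_X}$ under $P_X\otimes P_T$.
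Since $z\mapsto z(\log z-M)_+$ is convex, Jensen's inequality gives
\[
\E_{Q_n}(i_X^n-M)_+\le\E_P(i_X-M)_+,
\]
which tends to zero as $M\to\infty$.
The same holds for $i_Y^n$.

Let $E_n$ be the event that the four signs agree.
On $E_n$, we have $|c^n|+|i_{XY}^n|=|i_X^n+i_Y^n|$.
The right side is bounded in probability and $i_{XY}^n\to\infty$, so $Q_n(E_n)\to0$.
By uniform integrability,
\[
\big|\E_{Q_n}[c^n\mathbf 1_{E_n}]\big|\le\E_{Q_n}\big[(|i_X^n|+|i_Y^n|)\mathbf 1_{E_n}\big]\to0 .
\]
Thus $R^{\mathrm{CCS}}=0$, and $\Uccs_X=I(T;X)$.
\end{proof}

\subsection{Standard Rules and Auxiliary Computations}

The first rule follows from the Leibniz and chain rules.

\begin{newrule}\label{rule:holder}
Let $0\le a'\le a\le s$.
For smooth functions on an interval $\Lambda$, the following hold with $C$ depending only on $s$.
\begin{itemize}
\item[i.] $\|f\|_{a';\Lambda}\le C\|f\|_{a;\Lambda}$ and $\|f_1f_2\|_{a;\Lambda}\le C\|f_1\|_{a;\Lambda}\|f_2\|_{a;\Lambda}$.
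\item[ii.] If $t\mapsto t+\zeta(t)$ maps $\Lambda$ into an interval $\Lambda'$, then
\[
\|f(\cdot+\zeta)\|_{a;\Lambda}\le C\big(1+\|\zeta\|_{\max(a,1);\Lambda}\big)^C\|f\|_{a;\Lambda'}.
\]
\item[iii.] $\|e^f-1\|_{a;\Lambda}\le Ce^{\|f\|_{0;\Lambda}}(1+\|f\|_{a;\Lambda})^C\|f\|_{a;\Lambda}$.
If $f\ge1/4$, then $\|1/f\|_{a;\Lambda}\le C(1+\|f\|_{a;\Lambda})^C$.
\end{itemize}
\end{newrule}

\begin{newrule}\label{rule:finite}
For normalized Gaussian predictors, let $g$ be smooth, with at most linear growth and both partial derivatives positive.
If $\log\partial_xg(X,Y)$ and $\log\partial_yg(X,Y)$ are integrable, then $g$ is well-behaved.
\end{newrule}

\begin{proof}
Condition~\ref{cond}(i) holds, and $\beta_X=\beta_Y=1$.
By (\ref{eq:cov}),
\[
I(T;X)\le\E\log\frac{p(X,Y)}{\varphi(X)\varphi(T)\,\partial_yg(X,Y)}<\infty,
\]
and likewise for $Y$.
\end{proof}

\begin{computation}[Regularity of the level curves]\label{comp:flow}
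Let $s\ge1$, $\eps\le1$ and $g\in\G_s(\eps)$.
Let $F$ be as in the proof of Theorem~\ref{thm:rates}, and put $\zeta(x,t)=F(x,t)-t$.
Then $\|\zeta(x,\cdot)\|_s\le C\eps e^{C|x|}$, where $C$ depends only on $s$.
\end{computation}

\begin{proof}
By (\ref{eq:flow}), the bound holds for the norm $\|\cdot\|_1$.
Suppose that it holds for $\|\cdot\|_a$, where $1\le a<s$, and let $a'=\min(a,s-1)$.
We have
\[
\partial_t\zeta=e^{-\xi}-1,\qquad\xi(x,t)=\int_0^x\partial_yr\big(z,t+\zeta(z,t)\big)\,dz .
\]
Since $\|\partial_yr(z,\cdot)\|_{a'}\le C\eps$, Rule~\ref{rule:holder}(ii) gives $\|\xi(x,\cdot)\|_{a'}\le C\eps e^{C|x|}$.
Also $|\xi|\le|x|$.
Rule~\ref{rule:holder}(iii) then gives $\|\partial_t\zeta(x,\cdot)\|_{a'}\le C\eps e^{C|x|}$.
So the bound holds for the index $a'+1=\min(a+1,s)$, and we reach $s$ in finitely many steps.
\end{proof}

\end{document}
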